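# Mean Shadows and Complete U-Statistics for Polynomial Estimation from Classical Shadows

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much of the precision of a complete U-statistic survives when $N$ global classical shadows are replaced by their average. Every polynomial of degree $L\le N$ in the state has a unique unbiased estimator that is a polynomial of degree at most $L$ in the mean shadow. Under Haar measurements, its mean squared distance from the complete U-statistic is $O(L^3/N)$ times the variance of the latter, provided $L^3/N$ is small. The bound is uniform in the dimension, the state and the polynomial, and its order is sharp. Under Clifford measurements, the worst-case ratio at each fixed degree $L\ge2$ has order $d/N$ in dimension $d$, although complete U-statistics have equal variances under the two protocols. For trace polynomials of a projected block, exact evaluation of the complete statistic is #P-hard. We give a closed formula in the eigenvalues of one slightly reweighted mean shadow that is asymptotically equivalent to it and costs time polynomial in the degree.

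## 1. Introduction

A classical shadow is a random matrix whose expectation is the measured state $\rho$ [2]. Linear properties are estimated from the average of the shadows. Polynomial properties are usually estimated by the complete U-statistic, which averages a multilinear kernel over all tuples of distinct shadows [2, 3]. Statistics of this kind, with degrees that grow with the dimension, underlie recent results on single-copy spectrum estimation [4, 5].

Song [1] showed that complete averaging can be far more precise than averaging over disjoint tuples for the functional $\operatorname{tr}p(P\rho P)$, where $P$ is a projector. That paper also records the price of completeness. With $Y_i$ the projected shadows, degrees two and three use the aggregates $\sum_iY_i$, $\sum_iY_i^2$ and $\sum_iY_i^3$, and higher degrees use the tensors $\sum_iY_i^{\otimes r}$. We ask whether any aggregate after the first is statistically needed.

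The mean shadow is not a sufficient statistic, since the likelihood determines the unordered sample. However, the law of one shadow is affine in $\rho$. The expectation of each higher aggregate can therefore be estimated without bias from the mean. The difficulty is to control these substitutions in high dimension, where a shadow has Frobenius norm about $d$, and to preserve the cancellations between different degrees.

Earlier work reduces the cost by omitting tuples or orderings. Batch shadows [6] form a U-statistic of several group averages. Online estimators [7, 8, 9] keep one matrix per degree and multiply shadows in their order of arrival, as Kong and Valiant [10] did for covariance moments. Both constructions increase the degenerate part of the variance (Remark 5.3). Color coding [11] can recover more orderings, in time exponential in the degree. At degree two, Cha and Lee [8] note that the sum of local Pauli shadows determines the purity statistic. We know of no comparison between the mean shadow and the complete statistic at general degree.

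Our construction borrows the classical idea of generating unbiased polynomials from an exponential family in its mean parametrization [12]. For Gaussian matrix noise, unbiased spectral moments were obtained in [13, 14]. Here the exponential family is auxiliary, and the data do not follow it. The closed formula uses matrix Laguerre polynomials, whose generating function and Schur expansion are known [15, 16]. The Clifford bound uses the stabilizer moment formula of Gross, Nezami and Walter [18].

Section 2 defines the estimators. Sections 3 and 4 treat Haar and Clifford measurements, and Section 5 treats computation. All proofs are in the Supplementary Material.

## 2. Shadow model and polynomial estimators

Let $\rho$ be a density matrix on $\mathbb C^d$, $d\ge2$. One measurement returns a unit vector $\phi$ with density $d\,\phi^*\rho\phi$ relative to a reference law. Under the *Haar protocol* the reference law is uniform on the sphere. Under the *Clifford protocol*, $d=2^q$ and it is uniform on the stabilizer states. From $N$ independent outcomes put
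$$
Q_i=\phi_i\phi_i^*,\qquad \widehat\rho_i=(d+1)Q_i-I,\qquad \bar\rho=\frac1N\sum_{i=1}^N\widehat\rho_i .
$$
For a fixed projector $P$ of rank $s$, put $A=P\rho P$, $Y_i=P\widehat\rho_iP$ and $\bar Y=P\bar\rho P$.

Let $\mathbb H$ be the Hermitian matrices with the trace inner product, and $\mathbb H_0$ the traceless ones. We write $(n)_k$ and $n^{(k)}$ for falling and rising factorials. The letters $c,C$ denote positive absolute constants.

The two reference laws have the same moments of $Q$ through order three [17]. Under both protocols $\mathbb E\widehat\rho=\rho$, and the covariance operator $\mathcal C$ of a shadow on $\mathbb H_0$ is given by [1, 2]
$$
\langle O,\mathcal CO\rangle=\frac{d+1}{d+2}\{\|O\|^2+2\operatorname{tr}\rho O^2\}-(\operatorname{tr}\rho O)^2 .\tag{1}
$$

Let $\mathcal P_L$ be the real polynomials of degree at most $L\le N$ on the trace-one Hermitian matrices. For $F\in\mathcal P_L$, the complete U-statistic $\widehat F^U$ is the symmetric multi-affine function of $\widehat\rho_1,\dots,\widehat\rho_N$ that equals $F$ on the diagonal. Its Hoeffding decomposition, written with derivatives as in [5], gives
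$$
\operatorname{Var}\widehat F^U=\sum_{r=1}^L\binom Nr\frac{\langle D^rF(\rho),\mathcal C^{\otimes r}D^rF(\rho)\rangle}{(N)_r^2}.\tag{2}
$$
For $p(x)=\sum_{k=1}^La_kx^k$ and $\Phi_p(\rho)=\operatorname{tr}p(A)$, this is the estimator of [1]:
$$
\widehat\Phi_p^U=\sum_{k=1}^La_k\widehat T_k^U,\qquad
\widehat T_k^U=\frac1{(N)_k}\sum_{i_1,\dots,i_k\text{ distinct}}\operatorname{tr}(Y_{i_1}\cdots Y_{i_k}).
$$

**Proposition 2.1 (The mean-shadow estimator).** *Fix either protocol. For every $F\in\mathcal P_L$ there is exactly one $G\in\mathcal P_L$ such that $\widehat F^M:=G(\bar\rho)$ is unbiased for $F(\rho)$ at every state. Under the Haar protocol, $\widehat\Phi_p^M$ depends only on the eigenvalues of $\bar Y$.*

For example, the formula for $\mathbb E\operatorname{tr}Y_1^2$ in [1] shows that the mean-shadow estimator of $\operatorname{tr}A^2$ under either protocol is
$$
\frac1{N-1}\Bigl\{N\operatorname{tr}\bar Y^2-\frac{(d+1)s-1}{d+2}\,(s+2\operatorname{tr}\bar Y)\Bigr\}.
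$$

We measure the effect of discarding the individual shadows by
$$
\mathcal R(d,N,L)=\sup_{\rho,F}\frac{\mathbb E_\rho(\widehat F^M-\widehat F^U)^2}{\operatorname{Var}_\rho\widehat F^U},
$$
where $\rho$ ranges over all states and $F$ over the nonconstant members of $\mathcal P_L$. In particular,
$$
\operatorname{Var}\widehat F^M\le(1+\sqrt{\mathcal R})^2\operatorname{Var}\widehat F^U .\tag{3}
$$

## 3. A dimension-free comparison for Haar shadows

**Theorem 3.1 (Haar protocol).** *If $L^3\le cN$, then for every $d\ge2$,*
$$
\mathcal R(d,N,L)\le C\,\frac{L^3}{N}.\tag{4}
$$
*Conversely, for $2\le L\le N$,*
$$
\liminf_{d\to\infty}\mathcal R(d,N,L)\ge\frac{L(L-1)^2}{2(N-L+1)}.\tag{5}
$$

Thus the two estimators are asymptotically equivalent, uniformly in the dimension, exactly when $L=o(N^{1/3})$. The sample size may be much smaller than $d$.

The comparison is with the actual variance of $\widehat F^U$ at the given state. It therefore covers null blocks $A=0$, where the first Hoeffding component of a higher moment vanishes, and polynomials whose large coefficients nearly cancel. It also covers functionals that are not spectral, such as moments of a partial transpose. The proof is in Section S3.

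## 4. The effect of the Clifford ensemble

By (1) and (2), a complete U-statistic has the same variance under both protocols. The mean-shadow estimator behaves differently under the two.

**Theorem 4.1 (Clifford protocol).** *Put $d_L=d\min(4^L,d)$. If $d_LL^3\le cN$, then*
$$
\mathcal R(d,N,L)\le C\,\frac{d_LL^3}{N}.\tag{6}
$$
*For all $2\le L\le N$,*
$$
\mathcal R(d,N,L)\ge\frac d{2(N-1)}.\tag{7}
$$

At each fixed degree $L\ge2$, uniform equivalence therefore holds exactly when $N/d\to\infty$. The proof is in Section S4. A different separation between the ensembles, caused by reuse of circuits, was found by Helsen and Walter [20].

By (3), variance bounds for complete statistics pass to the mean shadow. For instance, the fixed-degree, growing-dimension entropy bound of [1] assumes a condition that implies $N\ge d^2$. Hence the mean shadow attains that bound up to a factor $1+o(1)$ as $N\to\infty$.

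**Remark 4.2 (Scope).** The lower bounds (5) and (7) concern the estimator of Proposition 2.1, and do not apply to arbitrary functions of $\bar\rho$. We do not claim that the dependence on $L$ in (6) is sharp. Under the Clifford protocol, $\widehat\Phi_p^M$ may use entries of $\bar\rho$ outside the block.

## 5. Trace polynomials in polynomial time

**Proposition 5.1 (Exact completeness is hard).** *Computing $\widehat T_k^U$ exactly, given $k$, a rational projector $P$ and $N$ Clifford shadows written as $d\times d$ matrices, is #P-hard under polynomial-time Turing reductions.*

Proposition 2.1 does not by itself avoid this obstacle, because it defines the estimator through a large triangular system. A small random reweighting makes the solution explicit.

Draw $R_1,\dots,R_N$ independently of the data from the $\mathrm{Gamma}(d+1,1)$ law, whose relative standard deviation is $(d+1)^{-1/2}$. On the range of $P$, form the $s\times s$ matrix
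$$
B=\frac1{d+1}\Bigl(P+\frac{\sum_iR_iY_i}{\sum_iR_i}\Bigr).
$$
Let $\mathsf e_j$ and $\mathsf h_j$ be the elementary and complete symmetric polynomials in its eigenvalues. Put
$$
\sigma_{ij}=\sum_{l=0}^j(-1)^l\mathsf h_{i+1+l}\,\mathsf e_{j-l},\qquad
\omega_l=(N+l)(s+l),\qquad \nu=N(d+1).
$$
Here $\sigma_{ij}$ is the Schur polynomial of the hook $(i+1,1^j)$. Define
$$
\begin{aligned}
\widehat T_k^W=\frac1{(N)_k}\sum_{\substack{a,b\ge0\\a+b=k-1}}(-1)^b\Biggl[&\frac{(-1)^k}{k\,a!\,b!}\prod_{l=-b}^a\omega_l\\
&+\sum_{i=0}^a\sum_{j=0}^b\frac{(-1)^{a-i+b-j}\,\nu^{(i+j+1)}\sigma_{ij}}{(a-i)!\,(b-j)!}\prod_{l=i+1}^a\omega_l\prod_{l=j+1}^b\omega_{-l}\Biggr]
\end{aligned}\tag{8}
$$
and $\widehat\Phi_p^W=\sum_ka_k\widehat T_k^W$. At degree two,
$$
(N)_2\,\widehat T_2^W=\nu(\nu+1)\operatorname{tr}B^2-2(N+s)\nu\operatorname{tr}B+Ns(N+s).
$$

**Theorem 5.2 (One-pass estimation at growing degree).** *The statistics $\widehat T_1^W,\dots,\widehat T_L^W$ can be computed in one pass over the projected shadows with $O(Ns^2+s^3+L^4)$ arithmetic operations. Put*
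$$
\varepsilon=\frac{L^3}N+\frac Ld\quad\text{(Haar)},\qquad
\varepsilon=\frac{d^2L^3}N+\frac Ld\quad\text{(Clifford)}.
$$
*If $\varepsilon\le c$, then for every $\rho$, $P$ and $p$ of degree at most $L$,*
$$
\mathbb E(\widehat\Phi_p^W-\widehat\Phi_p^U)^2\le C\varepsilon\operatorname{Var}\widehat\Phi_p^U .\tag{9}
$$
*Under the Haar protocol, $\widehat\Phi_p^W$ is exactly unbiased for every $L\le N$.*

Under the Clifford protocol the estimator may be biased, and (9) includes the squared bias. Both results are proved in Section S5.

**Remark 5.3 (Ordered and batched products).** Consider the ordered statistic of [7, 8, 9],
$$
\binom Nk^{-1}\sum_{i_1<\dots<i_k}\operatorname{Re}\operatorname{tr}(Y_{i_1}\cdots Y_{i_k}),
$$
at a null block with $k\ge3$. Let $d\to\infty$ and then $s\to\infty$. The block covariance tends to the identity, so two products of the same $k$ shadows have inner product $s^k$ if their cyclic orders agree and $O(s^{k-1})$ otherwise. The ordered statistic averages two cyclic orders, and the complete one averages $(k-1)!$. Their variance ratio therefore tends to $(k-1)!/2$.

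With $n$ equal batch shadows [6], the order-$r$ term of (2) is multiplied by $n^r(N)_r/\{(n)_rN^r\}$. A factor near one at order $L$ requires $n\gg L^2$ stored matrices, whose complete statistic must still be evaluated. Formula (8) stores one matrix and has variance ratio $1+O(\sqrt\varepsilon)$.

## 6. Conclusion

The higher aggregates in a complete shadow U-statistic can be replaced by functions of the mean shadow. The worst-case relative cost has order $L^3/N$ for Haar measurements, and order $d/N$ at fixed degree for Clifford measurements. For trace polynomials, a reweighted mean gives the precision of complete averaging in polynomial time.

We do not know whether the unweighted estimator $\widehat\Phi_p^M$ can be evaluated in time polynomial in $L$, or whether the dimension factor in (6) is needed when $F$ is restricted to spectral functionals of the whole state. Our operation counts assume exact arithmetic, and the numerical stability of (8) has not been studied.

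---

# Supplementary Material

We write $\mathbb E_0$ for expectation at $\rho=I/d$, that is, under the reference law.

## S1. Unbiasedness and one-shadow covariance

### S1.1 Proof of Proposition 2.1

Let $G(M)$ be homogeneous of degree $k$ in $M-I/d$, and expand $G(\bar\rho)$ into $N^k$ multilinear terms. The terms with distinct indices contribute $(N)_kN^{-k}G(\rho)$ to the expectation. A term with $j<k$ distinct indices has expectation of degree at most $j$ in $\rho$, because each shadow has a law affine in $\rho$. Thus $G\mapsto\mathbb E_\rho G(\bar\rho)$ is triangular on $\mathcal P_L$ with nonzero diagonal, and is a bijection.

Under the Haar protocol this map commutes with unitary conjugation. The law of $Y_i$ is unchanged when $\rho$ is averaged over the unitaries acting on the range of $I-P$, so it depends only on $A$. The map therefore preserves the subspace of polynomials that depend only on the eigenvalues of $PMP$, and so does its inverse. ∎

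### S1.2 Covariance bounds

Define $\Sigma_\rho$ on $\mathbb H$ by
$$
\langle O,\Sigma_\rho O\rangle=m_2-(\operatorname{tr}\rho O)^2,\qquad m_2=\|O\|^2+2\operatorname{tr}\rho O^2 .
$$
We have $(\operatorname{tr}\rho O)^2\le\operatorname{tr}\rho O^2\le\|O\|^2$. Hence $\mathrm{Id}\preceq\Sigma_\rho\preceq3\,\mathrm{Id}$ and $\langle O,\Sigma_\rho O\rangle\ge2m_2/3$. On $\mathbb H_0$, the form (1) is smaller by $m_2/(d+2)$. As quadratic forms on $\mathbb H_0$, therefore,
$$
\tfrac12\,\mathrm{Id}\preceq\mathcal C\preceq\Sigma_\rho\preceq\Bigl(1+\frac3{2d+1}\Bigr)\mathcal C.\tag{S1}
$$

## S2. A comparison principle

### S2.1 Notation

Let $H$ be a finite-dimensional Euclidean space. For a formal power series $u(X)$ on $H$, let $u_a$ be its part of degree $a$, identified with a symmetric tensor in $H^{\otimes a}$. For random coefficients put
$$
\|u_a\|_*^2=\sup_{\|T\|=1}\mathbb E\langle u_a,T\rangle^2 .
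$$
This is the Euclidean norm when $u_a$ is deterministic, and it bounds both $\|\mathbb Eu_a\|$ and $\|u_a-\mathbb Eu_a\|_*$. For a deterministic $H$-valued series we use the operator norms of its coefficients $H^{\otimes a}\to H$.

Write $u\ll f(t)$ if these norms are bounded by the coefficients of $f$ through degree $L$. Operator norms multiply under tensor products, and symmetrization is a contraction. It follows that majorants multiply when one factor is a deterministic scalar series. They also compose under substitution of a deterministic $H$-valued series without constant term.

For a polynomial $F=\sum_{k\le L}F_k$ on $H$, let $\partial$ be the gradient and define
$$
\Lambda_F[u]=\sum_{k=0}^L\frac{F_k(\partial)u(0)}{(N)_k}.
$$
Then $\Lambda_F[\prod_i(1+\langle Z_i,X\rangle)]$ is the complete U-statistic of $F$ based on $Z_1,\dots,Z_N$. If $G$ is homogeneous of degree $r\le L$, then
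$$
\Lambda_F\bigl[(1+\langle\mu,X\rangle)^{N-r}G(X)\bigr]=\frac{\langle G,D^rF(\mu)\rangle}{(N)_r}.\tag{S2}
$$
Indeed, the pairing $F(\partial)u(0)$ is symmetric in $F$ and $u$. So $F_k$, for $k\ge r$, contributes
$$
\binom{N-r}{k-r}\frac{\langle\mu,\partial\rangle^{k-r}G(\partial)F_k}{(N)_k}
=\frac{(N-r)_{k-r}}{(N)_k}\,G(\partial)F_k(\mu),
$$
and $(N-r)_{k-r}/(N)_k=1/(N)_r$.

### S2.2 Comparison with the complete statistic

**Lemma S1.** *Let $Z\in H$ have mean $\mu$ with $\|\mu\|\le1$ and covariance $\Sigma\succeq\frac12\mathrm{Id}$. Let $u(X)=1+\langle Z,X\rangle+\sum_{a\ge2}u_a(X)$. Suppose that, for some $\kappa\ge1$,*
$$
\|u_a\|_*\le\kappa^{a-1}\ \ (2\le a\le L),\qquad \mathbb Eu_2=0,\qquad\|\mathbb Eu_a\|\le\kappa^{a-2}\ \ (3\le a\le L).
$$
*Let $(Z_i,u^{(i)})$ be $N$ independent copies, and let $U$ be the complete U-statistic of a polynomial $F$ of degree at most $L$. If $\kappa^2L^3\le cN$, then*
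$$
\mathbb E\Bigl(\Lambda_F\Bigl[\prod_iu^{(i)}\Bigr]-U\Bigr)^2\le C\,\frac{\kappa^2L^3}N\operatorname{Var}U .
$$

*Proof.* We first recenter at $\mu$. Put $V=X/(1+\langle\mu,X\rangle)$ and write $u(X)=(1+\langle\mu,X\rangle)\,b(V)$. Then $b(V)=\sum_au_a(V)(1-\langle\mu,V\rangle)^{1-a}$. Thus $b_0=1$, $b_1=Z-\mu$, and
$$
b_r(V)=\sum_{a=2}^r\binom{r-2}{a-2}\langle\mu,V\rangle^{r-a}u_a(V),\qquad r\ge2 .
$$
Consequently $\|b_r\|_*\le\kappa(2\kappa)^{r-2}$, $\mathbb Eb_2=0$ and $\|\mathbb Eb_r\|\le(2\kappa)^{r-2}$. By (S2),
$$
\Lambda_F\Bigl[\prod_iu^{(i)}\Bigr]=\sum_{r=0}^L\frac{\bigl\langle(\prod_ib^{(i)})_r,\,D^rF(\mu)\bigr\rangle}{(N)_r}.\tag{S3}
$$

With $\widetilde b=b-\mathbb Eb$, expand
$$
\prod_ib^{(i)}=\sum_{J\subseteq[N]}(\mathbb Eb)^{N-|J|}\prod_{i\in J}\widetilde b^{(i)} .
$$
Let $\Delta_{J,e}$ be the contribution to (S3) from the set $J$ in degree $r=|J|+e$. Terms with different $J$ are orthogonal. The terms with $e=0$ involve only $b_1$. They are therefore the terms obtained for $u=1+\langle Z,X\rangle$, and they sum to $U$. Writing $\|T\|_\Sigma^2=\langle T,\Sigma^{\otimes r}T\rangle$, we get
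$$
\operatorname{Var}U=\sum_{r=1}^L\binom Nr\frac{\|D^rF(\mu)\|_\Sigma^2}{(N)_r^2}.
$$

Since $\mathrm{Id}\preceq2\Sigma$, the second-moment operator of $\widetilde b_a$ is at most $\beta_a^2\Sigma^{\otimes a}$, where $\beta_a=(3\kappa)^{a-1}$. For $a=1$ this holds with equality. Likewise, for $a\ge3$ the second-moment operator of the constant $\mathbb Eb_a$ is at most $\gamma_a^2\Sigma^{\otimes a}$, where $\gamma_a=2(3\kappa)^{a-2}$. The second-moment operator of a tensor product of independent factors is the tensor product of their operators. The triangle inequality now gives
$$
\|\Delta_{J,e}\|_2\le c_e\frac{\|D^rF(\mu)\|_\Sigma}{(N)_r},\qquad
\sum_{e\ge0}c_et^e:=\Bigl(1+\sum_{a\ge2}\beta_at^{a-1}\Bigr)^L\Bigl(1+\sum_{a\ge3}\gamma_at^a\Bigr)^N .
$$

Put $x^2=L/(N-L+1)\le2L/N$. For $e\le r\le L$ we have $\binom N{r-e}\le x^{2e}\binom Nr$. Orthogonality in $J$ thus yields
$$
\Bigl\|\sum_J\Delta_{J,e}\Bigr\|_2\le c_ex^e(\operatorname{Var}U)^{1/2},\qquad e\ge1 .
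$$
Finally,
$$
\sum_{e\ge1}c_ex^e\le\exp\Bigl\{(L+2Nx^2)\frac{3\kappa x}{1-3\kappa x}\Bigr\}-1\le C\kappa\sqrt{L^3/N}
$$
when $c$ is small. ∎

### S2.3 Exact debiasing

The next lemma turns an exponential series with controlled coefficients into an exactly unbiased one. Take $H=\mathbb H_0$, $Z=\widehat\rho-I/d$ and $\mu=\rho-I/d$, and regard $F\in\mathcal P_L$ as a polynomial in $\mu$.

**Lemma S2.** *Fix either protocol. Let $v(X)=\exp\{\langle Z,\theta(X)\rangle+\psi(X)\}$, where $\theta(X)=X+O(X^2)$ and $\psi(X)=O(X^2)$ are deterministic series that do not depend on $\rho$. Suppose that $\kappa\ge1$ and that, at every state,*
$$
\|\mathbb E_\rho v_a\|\le\kappa^a,\qquad\|v_a-\mathbb E_\rho v_a\|_*\le2\kappa^{a-1},\qquad1\le a\le L.\tag{S4}
$$
*If $\kappa^2L^3\le cN$, then $\mathcal R(d,N,L)\le C\kappa^2L^3/N$.*

*Proof.* Put $\zeta=\mathbb E_0v$. By (S4), $1/\zeta\ll(1-\kappa t)/(1-2\kappa t)$. Hence, at every state,
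$$
(v-\mathbb E_\rho v)/\zeta\ll\frac{2t}{1-2\kappa t}.\tag{S5}
$$
The density of one outcome is $d\,\phi^*\rho\phi=1+\frac d{d+1}\langle\mu,Z\rangle$. Therefore
$$
\mathbb E_\rho v/\zeta=1+\langle\mu,\Psi(X)\rangle,\qquad
\Psi:=\frac d{d+1}\,\mathbb E_0\{Z(v-\zeta)/\zeta\}.
$$
By (1), $\mathbb E_0\langle Z,O\rangle^2=\frac{d+1}d\|O\|^2$. Thus $\Psi(X)=X+O(X^2)$, and Cauchy–Schwarz with (S5) gives $\Psi\ll2t/(1-2\kappa t)$.

The formal inverse $\Xi$ of $\Psi$ satisfies $\Xi(X)=X-\sum_{a\ge2}\Psi_a(\Xi(X))$. By induction on the degree, $\Xi\ll\xi$, where
$$
\xi=t+\frac{4\kappa\xi^2}{1-2\kappa\xi},\qquad\xi(0)=0 .
$$
The implicit function theorem shows that $\xi(t)=\kappa^{-1}\xi_1(\kappa t)$ for a fixed function $\xi_1$ analytic near zero.

Set $u=(v/\zeta)\circ\Xi$. This series does not depend on $\rho$. It satisfies $u_1=Z$ and $\mathbb E_\rho u=1+\langle\mu,X\rangle$, and by (S5),
$$
u-\mathbb E_\rho u\ll\frac{2\xi}{1-2\kappa\xi}.
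$$
The right side is $\kappa^{-1}$ times a fixed analytic function of $\kappa t$. So $\mathbb E_\rho u_a=0$ and $\|u_a\|_*\le(C\kappa)^{a-1}$ for $2\le a\le L$.

The logarithm of $u$ is affine in $Z$ and has no constant term in $X$. The degree-$k$ part of $\prod_iu^{(i)}$ is therefore a polynomial of degree at most $k$ in $\bar\rho$. By (S2) with $r=0$, $\Lambda_F[\prod_iu^{(i)}]$ is unbiased for $F$. Proposition 2.1 identifies it with $\widehat F^M$. Now apply Lemma S1, using (S1). ∎

## S3. Proof of Theorem 3.1

### S3.1 A Gaussian calculation

Let $R\sim\mathrm{Gamma}(d+1,1)$ be independent of $\phi$, and put $z=\sqrt R\,\phi$. Under the Haar protocol, polar coordinates show that $z$ has density $z^*\rho z$ relative to the standard complex Gaussian law. For small $X\in\mathbb H$ let
$$
g(X)=\det(I+X)^{-1}\exp\{z^*X(I+X)^{-1}z\}.\tag{S6}
$$
This is the density of the complex Gaussian law with covariance $I+X$ relative to the standard one. Hence $g_1=zz^*-I$ and
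$$
\mathbb E_\rho g(X)=1+\operatorname{tr}\rho X .\tag{S7}
$$
For small $X,X'\in\mathbb H$, use the identity
$$
(I+X)^{-1}+(I+X')^{-1}-I=(I+X)^{-1}(I-XX')(I+X')^{-1}.
$$
A second Gaussian integral then gives
$$
\mathbb E_\rho\{g(X)g(X')\}=\det(I-XX')^{-1}\operatorname{tr}\{\rho(I+X')(I-XX')^{-1}(I+X)\}.
$$
The integrals are analytic near zero, so coefficients may be compared. In bidegree $(a,a)$,
$$
\mathbb E_\rho\{g_a(X)g_a(X')\}=\sum_{m=0}^a\mathsf h_{a-m}(XX')\operatorname{tr}\rho(XX')^m+\sum_{m=1}^a\mathsf h_{a-m}(X'X)\operatorname{tr}\rho(X'X)^m .\tag{S8}
$$

Here $\mathsf h_n(M)=\operatorname{tr}(\Pi_nM^{\otimes n})$, where $\Pi_n$ projects onto the symmetric subspace. Also, $\operatorname{tr}\rho M^m$ is the trace of $M^{\otimes m}$ against a cyclic shift times $\rho\otimes I$. Each of the $2a+1$ terms in (S8) thus has the form $\operatorname{tr}(KX^{\otimes a}X'^{\otimes a})$ or $\operatorname{tr}(KX'^{\otimes a}X^{\otimes a})$ with $\|K\|_{\rm op}\le1$. The tensors $X^{\otimes a}$ span the symmetric tensors, and $|\operatorname{tr}KT^2|\le\|T\|^2$ for Hermitian $T$. We conclude that
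$$
\|g_a\|_*^2\le2a+1 .\tag{S9}
$$
The case $a=1$ of (S8) also shows that $zz^*-I$ has covariance $\Sigma_\rho$.

### S3.2 Removing the radius

Put $n=d+1$. The orthonormal polynomials $\ell_j$ of the $\mathrm{Gamma}(n,1)$ law satisfy the Laguerre recurrence
$$
x\ell_j=\sqrt{(j+1)(j+n)}\,\ell_{j+1}+(2j+n)\ell_j+\sqrt{j(j+n-1)}\,\ell_{j-1}.
$$
At $x=n$ this gives $|\ell_{j+1}(n)|\le2|\ell_j(n)|+|\ell_{j-1}(n)|$, so $|\ell_j(n)|\le3^j$. By Cauchy–Schwarz, every polynomial $f$ of degree at most $a$ satisfies
$$
f(n)^2\le(a+1)9^a\,\mathbb Ef(R)^2 .
$$

Let $v$ be the series (S6) with $R$ replaced by $n$ and $X$ restricted to $\mathbb H_0$. Since $nQ=\widehat\rho+I$, it has the form required by Lemma S2. For fixed $\phi$ and $T$, the quantity $\langle g_a,T\rangle$ is a polynomial of degree at most $a$ in $R$. Hence (S9) gives
$$
\|v_a\|_*^2\le(2a+1)(a+1)9^a .
$$
Also $\|v_1-\mathbb E_\rho v_1\|_*\le\sqrt3$. Thus (S4) holds with an absolute $\kappa$, which proves (4).

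### S3.3 The lower bound

Let $P$ have rank one and $F(M)=(\operatorname{tr}PM-1)^L$. Put $x_i=(d+1)\operatorname{tr}PQ_i$ and $m=\operatorname{tr}P\rho$. The law of $x_i/(d+1)$ is the mixture of $\mathrm{Beta}(1,d)$ and $\mathrm{Beta}(2,d-1)$ with weights $1-m$ and $m$. As $d\to\infty$, all moments of $x_i$ converge to those of the corresponding mixture of $\mathrm{Gamma}(1,1)$ and $\mathrm{Gamma}(2,1)$.

The coefficients of $\widehat F^M$, as a polynomial in $\sum_ix_i$, solve a triangular system built from these moments, with diagonal independent of $d$. So the coefficients converge, and it suffices to compute the ratio in the limiting model.

In that model, $u(X)=(1+X)^{-1}e^{xX/(1+X)}$ has mean $1+mX$, so the estimator is $\Lambda_F[\prod_iu^{(i)}]$. Take $m=1$. By (S3) the estimator equals $\binom NL^{-1}(\prod_ib^{(i)})_L$, where
$$
b_1=x-2,\qquad b_2=\tfrac12(x^2-4x+2),\qquad\mathbb Eb_1^2=\mathbb Eb_1b_2=2 .
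$$
Let $E$ be the elementary symmetric polynomial of degree $L-1$ in the $b_1^{(i)}$. Then
$$
\mathbb EE^2=\binom N{L-1}2^{L-1},\qquad
\mathbb E\{(\widehat F^M-\widehat F^U)E\}=\frac{(L-1)\,\mathbb EE^2}{\binom NL},\qquad
\operatorname{Var}\widehat F^U=\frac{2^L}{\binom NL}.
$$
Cauchy–Schwarz gives (5). ∎

## S4. Proof of Theorem 4.1

### S4.1 Tensor powers of a Clifford shadow

We use the following result of [18]. Let $\mathcal S_t$ be the set of $t$-dimensional subspaces $S\subset\mathbb F_2^t\oplus\mathbb F_2^t$ that contain the all-ones vector and satisfy $|x|\equiv|y|\pmod4$ for all $(x,y)\in S$, where $|\cdot|$ is Hamming weight. These subspaces are self-dual for the standard dot product. Put
$$
\mathsf R(S)=\Bigl(\sum_{(x,y)\in S}|x\rangle\langle y|\Bigr)^{\otimes q},
$$
acting on $(\mathbb C^d)^{\otimes t}$. For all $q,t\ge1$,
$$
\mathbb E_0Q^{\otimes t}=\frac{\sum_{S\in\mathcal S_t}\mathsf R(S)}{d\prod_{j=0}^{t-2}(d+2^j)},\qquad|\mathcal S_t|=\prod_{j=0}^{t-2}(2^j+1).\tag{S10}
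$$

**Lemma S3.** *Let $Z=\widehat\rho-I/d$ under the Clifford protocol. For every state and every $T\in\mathbb H_0^{\otimes a}$,*
$$
\operatorname{Var}_\rho\langle Z^{\otimes a},T\rangle\le5\cdot2^{a(2a-1)}d^{a-1}\|T\|^2 .
$$

*Proof.* Put $f=\langle Z^{\otimes a},T\rangle=(d+1)^a\operatorname{tr}TQ^{\otimes a}$ and $\pi_n=\prod_{j=0}^{n-1}\frac{d+1}{d+2^j}$. By (S10),
$$
\mathbb E_\rho f=\pi_am,\qquad m:=\sum_{S\in\mathcal S_{a+1}}\operatorname{tr}\{\mathsf R(S)(\rho\otimes T)\},
$$
$$
\mathbb E_\rho f^2=\pi_{2a}\sum_{S\in\mathcal S_{2a+1}}\operatorname{tr}\{\mathsf R(S)(\rho\otimes T\otimes T)\}.\tag{S11}
$$
Split the coordinates of $S\in\mathcal S_{2a+1}$ into blocks $0,1,2$, of lengths $2,2a,2a$, according to the three factors. Let $S_J$ be the subspace of $S$ supported on the blocks in $J$, and let $k_J$ be its dimension. By self-duality, $k_1,k_2\le a$, and the projection of $S$ onto block 1 is the orthogonal complement of $S_1$ in that block. Its kernel is $S_{02}$, so $k_{02}=k_1+1$. Similarly $k_{01}=k_2+1$.

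*Subspaces that split.* If $k_1=a$, then $S=S_1\oplus S_{02}$, and these subspaces correspond exactly to $\mathcal S_a\times\mathcal S_{a+1}$. They contribute $m_0m$ to the sum in (S11), where $m_0=\sum_{S\in\mathcal S_a}\operatorname{tr}\mathsf R(S)T$ is real by (S10). The same holds for $k_2=a$. If both hold, then $S=\{00,11\}\oplus S_1\oplus S_2$, and the contribution is $m_0^2$. The total is $2m_0m-m_0^2\le m^2$.

*The remaining subspaces.* Here $k_1,k_2\le a-1$. The term of (S11) indexed by $S$ has modulus at most
$$
\sum_{w\in S^q}|\rho_{w_0}|\,|T_{w_1}|\,|T_{w_2}|,
$$
where each $w_i$ is a pair of row and column indices. Let $U_1,U_2\subset\mathbb F_2^2$ be the projections of $S_{02}$ and $S_{01}$ onto block 0. They are orthogonal to each other. For a fixed attainable $w_1$, the index $w_0$ runs over a coset of $U_1^q$ and takes each value $d^{k_2}$ times. For fixed $w_2$, it runs over a coset of $U_2^q$ and takes each value $d^{k_1}$ times.

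Choose $\alpha_{ij},\beta_{ij}\ge0$ with $|\rho_{ij}|^2\le\alpha_{ij}\beta_{ij}$, such that $\alpha$ sums to at most one on each coset of $U_1^q$, and $\beta$ on each coset of $U_2^q$. Up to exchanging the two blocks, there are two cases.

- If $U_2=0$, take $\alpha_{ij}=|\rho_{ij}|^2$ and $\beta_{ij}=1$.
- If $(U_1,U_2)$ is $(\langle11\rangle,\langle11\rangle)$ or $(\langle10\rangle,\langle01\rangle)$, take $\alpha_{ij}=\rho_{ii}$ and $\beta_{ij}=\rho_{jj}$.

By Cauchy–Schwarz the term is at most
$$
\Bigl(\sum_w\alpha_{w_0}|T_{w_1}|^2\Bigr)^{1/2}\Bigl(\sum_w\beta_{w_0}|T_{w_2}|^2\Bigr)^{1/2}\le d^{(k_1+k_2)/2}\|T\|^2\le d^{a-1}\|T\|^2 .
$$

Since $\pi_{2a}\le\pi_a^2\le1$, we obtain $\mathbb E_\rho f^2\le(\mathbb E_\rho f)^2+|\mathcal S_{2a+1}|d^{a-1}\|T\|^2$. The bound $\prod_{j\ge0}(1+2^{-j})<5$ completes the proof. ∎

### S4.2 The upper bound

Take $v=e^{\langle Z,X\rangle}$, so that $v_a=Z^{\otimes a}/a!$. We verify (S4) in two ways.

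First, $\|Z\|\le d+1$ and $\mathbb E\langle Z,O\rangle^2\le3\|O\|^2$. Contracting one slot of $T$ with $Z$ and applying Cauchy–Schwarz to the others gives $\|Z^{\otimes a}\|_*\le\sqrt3(d+1)^{a-1}$. So (S4) holds with $\kappa=d+1$.

Second, let $\kappa^2=20\cdot4^Ld$. For $2\le a\le L$, the constant in Lemma S3 is at most $10(2\cdot4^Ld)^{a-1}\le\kappa^{2(a-1)}$. Together with $\mathcal C\preceq3\,\mathrm{Id}$, this gives $\|Z^{\otimes a}-\mathbb EZ^{\otimes a}\|_*\le2\kappa^{a-1}$ for $1\le a\le L$. For the means, write
$$
\mathbb EZ^{\otimes a}=\mathbb EZ^{\otimes(a-1)}\otimes\mu+\operatorname{Cov}(Z^{\otimes(a-1)},Z),\qquad a\ge2 .
$$
The covariance has rank at most $d^2$ and operator norm at most $4\kappa^{a-2}$. Its Euclidean norm is thus at most $4d\kappa^{a-2}\le\kappa^a/2$. Induction gives $\|\mathbb EZ^{\otimes a}\|\le\kappa^a$.

Lemma S2, applied with the smaller of the two values of $\kappa$, proves (6).

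### S4.3 The lower bound

Let $O$ be a nonidentity Pauli operator, $F(M)=(\operatorname{tr}OM)^2$ and $y_i=\operatorname{tr}O\widehat\rho_i$. A random stabilizer basis diagonalizes $O$ with probability $1/(d+1)$. At every state, $|y_i|=d+1$ with that probability and $y_i=0$ otherwise. Hence $\mathbb Ey_i^2=d+1$, $\operatorname{Var}(y_i^2)=d(d+1)^2$, and
$$
\widehat F^M=\frac{(\sum_iy_i)^2-N(d+1)}{(N)_2},\qquad
\widehat F^M-\widehat F^U=\frac{\sum_i(y_i^2-d-1)}{(N)_2}.
$$
At $\rho=I/d$ we have $\operatorname{Var}\widehat F^U=2(d+1)^2/(N)_2$. The ratio is exactly $d/\{2(N-1)\}$. ∎

## S5. Computation of trace polynomials

### S5.1 Proof of Proposition 5.1

Take a simple graph on $N\ge3$ vertices, and let $m=\lceil\log_2N\rceil$ and $d=4^m<4N^2$. Assign to vertex $v$ the stabilizer state $\phi_v=|v\rangle\otimes|+\rangle^{\otimes m}$. Let $P$ project onto the span of the orthogonal vectors $|u,v\rangle+|v,u\rangle$, one for each edge. For $u\ne v$, the number $\phi_u^*P\phi_v$ is $2^{-m-1}$ on edges and zero otherwise. Since $Y_v+P=(d+1)PQ_vP$,
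$$
s+\sum_{k=1}^N\binom Nk\widehat T_k^U=\frac1{N!}\sum_{\pi\in\mathfrak S_N}\operatorname{tr}\prod_{i=1}^N(Y_{\pi(i)}+P)=\frac{2N}{N!}\Bigl(\frac{d+1}{2^{m+1}}\Bigr)^N\mathrm{Ham},
$$
where $\mathrm{Ham}$ is the number of Hamiltonian cycles. Counting these is #P-complete [21]. ∎

### S5.2 The weighted estimator

Now take $H=\mathbb H$. Put $z_i=\sqrt{R_i}\,\phi_i$ and $W=\sum_iz_iz_i^*=w\bar Q$, where $w=\sum_iR_i$. The variable $w$ has law $\mathrm{Gamma}(\nu,1)$ and is independent of the $\phi_i$ and the ratios $R_i/w$. For a polynomial $F$ of degree at most $L$ on $\mathbb H$, define
$$
\mathcal W_F(W)=\Lambda_F\Bigl[\prod_ig^{(i)}\Bigr]=\Lambda_F\bigl[\det(I+X)^{-N}e^{\operatorname{tr}WX(I+X)^{-1}}\bigr],\qquad
\widehat F^W=\mathbb E_w\mathcal W_F(w\bar Q).
$$
By (S7) and (S2), $\widehat F^W$ is unbiased for $F(\rho)$ under the Haar protocol.

As in Section S1.1, the Haar expectation $G\mapsto\mathbb E_\rho G(\bar Q)$ maps $\mathcal P_L$ into itself. We have just shown that it is onto, so it is injective. Consequently $\widehat F^W$ depends only on the restriction of $F$ to trace-one matrices. This is an identity between polynomials in $\bar Q$, so it also holds for Clifford data.

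### S5.3 The closed formula

We show that $\widehat F^W$ equals (8) for $F(M)=\operatorname{tr}(PMP)^k$. The calculation is the Schur expansion of the matrix Laguerre polynomials [15, 16], specialized to hooks.

Only derivatives along the block occur, so we may take $X$ and $W$ to be $s\times s$, with $W=wB$. Let $\mathcal D=N\operatorname{tr}\partial+\operatorname{tr}(W\partial^2)$, where $\partial$ is the matrix gradient in $W$. The series
$$
G_t=\det(I+tX)^{-N}e^{\operatorname{tr}WX(I+tX)^{-1}}
$$
satisfies $\partial_tG_t=-\mathcal DG_t$. Hence $(N)_k\mathcal W_F=e^{-\mathcal D}\operatorname{tr}W^k$.

Let $f$ be a symmetric polynomial in the eigenvalues $x_1,\dots,x_s$ of $W$, with partial derivatives $f_i$, and let $\mathsf V$ be their Vandermonde determinant. Second-order eigenvalue perturbation gives
$$
\mathcal Df=\sum_i(x_if_{ii}+Nf_i)+\sum_{i\ne j}x_i\frac{f_i-f_j}{x_i-x_j}
=\mathsf V^{-1}\sum_i\{x_i\partial_i^2+(N-s+1)\partial_i\}(\mathsf Vf).
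$$
The second equality uses that the last operator annihilates $\mathsf V$, since it preserves antisymmetry and lowers the degree. Each summand sends $x_i^n$ to $n(n+N-s)x_i^{n-1}$. The determinant formula for the Schur polynomials $\mathsf s_\lambda$ therefore gives
$$
\mathcal D\mathsf s_\lambda=\sum_{\square}\omega_{l(\square)}\,\mathsf s_{\lambda-\square}.
$$
The sum is over removable boxes, and $l(\square)$ is the column number minus the row number.

Now $\operatorname{tr}W^k=\sum_{a+b=k-1}(-1)^b\mathsf s_{(a+1,1^b)}$. The hook $(a+1,1^b)$ can be reduced to $(i+1,1^j)$ in $\binom{a-i+b-j}{a-i}$ orders, and to the empty diagram in $\binom{k-1}a$ orders. Expanding $e^{-\mathcal D}$ and using $\mathbb Ew^n=\nu^{(n)}$ yields (8). A hook with $b\ge s$ contributes zero to (8), as it must, because each of its terms contains either $\omega_{-s}=0$ or some $\sigma_{ij}=0$ with $j\ge s$.

Forming $B$ takes $O(Ns^2)$ operations, and its characteristic polynomial takes $O(s^3)$. The $\mathsf h_j$ follow by series inversion. After the $\sigma_{ij}$ and the products of consecutive $\omega_l$ are tabulated, each of the $L$ instances of (8) takes $O(L^3)$ operations.

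### S5.4 Coefficient bounds under the Clifford protocol

We show that $g$ satisfies the hypotheses of Lemma S1 with $\kappa=Cd$. Expectations of polynomials of degree at most two in $Q$ agree under the two protocols. Thus $g_1$ has mean $\rho$ and covariance $\Sigma_\rho$, and $\mathbb E_\rho g_2=0$.

We have $\|\Pi_n\|\le d^{n/2}$, and the linear map $X_1\otimes\cdots\otimes X_n\mapsto X_1\cdots X_n$ has norm at most $d^{(n-1)/2}$. Therefore
$$
\det(I+X)^{-1}\ll\frac1{1-\sqrt d\,t},\qquad X(I+X)^{-1}\ll\frac t{1-\sqrt d\,t}.
$$
Expanding the exponential in (S6) gives
$$
g_a=\sum_{m=0}^a\frac{R^m}{m!}K_{a,m}Q^{\otimes m},\qquad\|K_{a,m}\|_{\rm op}\le\binom amd^{(a-m)/2},\tag{S12}
$$
with deterministic linear maps $K_{a,m}$ and $K_{a,a}=\mathrm{Id}$. Also $\mathbb ER^m/m!\le(d+1)^m$ and $(\mathbb ER^{2m})^{1/2}/m!\le(2d+2)^m$.

Let $\mathcal F_m=\mathbb E_0|\phi^*\phi'|^{2m}$ for independent stabilizer states. It is nonincreasing in $m$, it is at most $m!\,d^{-m}$ for $m\le3$, and $\mathcal F_4=30/\{d(d+1)(d+2)(d+4)\}$ [19]. The density $\delta(\phi)=d\,\phi^*\rho\phi$ satisfies $\mathbb E_0\delta^2\le2$. Using $2\delta\delta'\le\delta^2+\delta'^2$ and transitivity of the Clifford group, we get
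$$
\|\mathbb E_\rho Q^{\otimes m}\|^2=\mathbb E_0\{\delta(\phi)\delta(\phi')|\phi^*\phi'|^{2m}\}\le2\mathcal F_m\le60\,d^{-\min(m,4)}.
$$
Moreover $\|Q^{\otimes m}\|_*^2\le\|\mathbb E_\rho Q^{\otimes2m}\|$. Substitution in (S12) gives
$$
\|g_a\|_*\le C^ad^{a-1}\quad(a\ge2),\qquad\|\mathbb E_\rho g_a\|\le C^ad^{a-2}\quad(a\ge4).
$$

It remains to bound $\mathbb E_\rho g_3$. Let $\Omega$ be the Clifford value of $\mathbb E_0Q^{\otimes4}$ minus its Haar value. The latter is an orthogonal projection of the former, so $\|\Omega\|^2\le\mathcal F_4$. Put $\mathcal J(O)=\operatorname{tr}_1\{(O\otimes I)\Omega\}$. Since $g_3$ has mean zero under the Haar protocol, (S12) gives
$$
\mathbb E_\rho g_3=d\binom{d+3}3\mathcal J(\rho).
$$
Agreement of third moments gives $\mathcal J(I)=0$. The operator $\mathcal J^*\mathcal J$ commutes with Clifford conjugation, which acts irreducibly on $\mathbb H_0$. Its trace is $\|\Omega\|^2$, so on $\mathbb H_0$ it is the scalar $\|\Omega\|^2/(d^2-1)$. Hence $\|\mathcal J(\rho)\|\le Cd^{-3}$ and $\|\mathbb E_\rho g_3\|\le Cd$.

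### S5.5 Proof of Theorem 5.2

Only (9) remains. By Sections S5.2 and S5.3, $\widehat\Phi_p^W=\widehat F^W$ for the extension
$$
F(M)=\Phi_p\Bigl(M-\frac{\operatorname{tr}M-1}d\,I\Bigr),
$$
whose derivatives lie in the spaces $\mathbb H_0^{\otimes r}$. Let $U$ be its complete U-statistic based on the matrices $z_iz_i^*-I$. These have conditional means $\widehat\rho_i$ given the outcomes, so $\mathbb E(U\mid\phi_1,\dots,\phi_N)=\widehat\Phi_p^U$. By the Hoeffding formula and (S1),
$$
\mathbb E(U-\widehat\Phi_p^U)^2=\operatorname{Var}U-\operatorname{Var}\widehat\Phi_p^U\le\Bigl\{\Bigl(1+\frac3{2d+1}\Bigr)^L-1\Bigr\}\operatorname{Var}\widehat\Phi_p^U\le\frac{CL}d\operatorname{Var}\widehat\Phi_p^U .
$$

Lemma S1 applies to $u=g$. Under the Haar protocol we may take $\kappa=3$, by (S7) and (S9). Under the Clifford protocol we may take $\kappa=Cd$, by Section S5.4. In both cases $\mathbb E\{\mathcal W_F(W)-U\}^2\le C\varepsilon\operatorname{Var}U$, and the triangle inequality gives
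$$
\mathbb E\{\mathcal W_F(W)-\widehat\Phi_p^U\}^2\le C\varepsilon\operatorname{Var}\widehat\Phi_p^U .
$$
Averaging over $w$ is an $L^2$ contraction. It fixes $\widehat\Phi_p^U$ and sends $\mathcal W_F(W)$ to $\widehat\Phi_p^W$, which proves (9). ∎
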